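# Worst-Case Optimality of the Basic Reproduction Number as an Allocation Target in SEIR Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith and Bullo showed that the basic reproduction number $R_0$ can be minimized by geometric programming, and they asked when it is a good target for cumulative and peak infections. This note gives a worst-case answer for the hardest-hit group of a multigroup SEIR model with a vanishing seed. If some allocation holds every group's cumulative infected fraction to $q$, then so does the $R_0$-minimizer, once transmission is further divided by $-\log(1-q)/q$. If some allocation holds every group's peak to $p$, then the $R_0$-minimizer holds it to an explicit level, asymptotic to $\sqrt{2p}/\mathrm e$ as $p\to0$. The peak guarantee assumes irreducible contacts and common, fixed incubation and recovery rates. Our main result is that, unless P = NP, no polynomial-time method improves either guarantee, even with any constant multiple of the budget. This lower bound holds for vaccines allocated by county, when counties contain several groups. With vaccines that reduce transmission up to tenfold, it covers all $q\le0.9999$ and $p\le0.66$.

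## I. Introduction

An allocation of epidemic resources is judged by how many people fall ill, in total and at the same time. These outcomes are not convex in the allocation, so it is common to optimize a substitute. The basic reproduction number $R_0$ is an attractive substitute, since Smith and Bullo [1] showed that it can be minimized by geometric programming. But $R_0$ ignores the depletion of susceptibles, and one might hope for a tractable target that does better.

The literature offers two kinds of substitute. The first kind are *spectral targets*, namely the abscissa of the Jacobian [2] and $R_0$. In the simulations of [1], minimizing $R_0$ usually gave fewer cumulative and peak infections than minimizing the abscissa, and that paper leaves open the question of when this happens. The second kind are *bounds on the nonlinear outcome*. These include convex relaxations of the SIS steady state, which are exact under a sufficient condition [3], and supermodular bounds on SIR infections under a stability assumption [4].

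Less is known about the limits of these approaches. Choosing individual nodes to vaccinate is NP-hard [5], but this does not say how much a continuous allocation must lose. The final size has been compared with $R_0$ [6] and bounded by row and column sums of the next-generation matrix [7], but these results do not concern allocation. We know of no earlier result that identifies the best guarantee available to a tractable target in the framework of [1].

*Contributions.* We show that, for the hardest-hit group of an SEIR model with a vanishing seed, $R_0$ already gives the best guarantee.

1. We prove that the largest group peak lies between two explicit functions of $R_0$, for irreducible contacts and common rates. The lower bound is the largest geometrically quasiconvex one, and the same is true of its elementary analogue for cumulative infections. These bounds yield guarantees for the $R_0$-minimizer.
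2. We prove that improving either guarantee is NP-hard when several groups share a county's vaccine level, for caps in a range set by the strength of the vaccine. The instances use the cost function of [1]. We also prove a strong inapproximability result for population-wide cumulative infections.
3. We compute the exact cumulative guarantee of the abscissa when recovery rates can be tuned within an interval. It is strictly worse than that of $R_0$.

*Organization.* Section II defines the model (§II-A), the outcomes (§II-B) and three reference functions (§II-C), and it states two known lemmas (§II-D). Section III contains the bounds (§III-A) and the optimality theorem (§III-B). Section IV treats the abscissa. The two longer proofs are in the appendices.

*Notation.* We write $\rho(K)$ for the spectral radius and $\mathbf 1$ for the all-ones vector. Inequalities and scalar functions act entrywise. We use
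$$f(\lambda)=1-\mathrm e^{-\lambda},\qquad \ell(x)=-\log(1-x),\qquad \phi(x)=\ell(x)/x .$$
On $[0,\infty)$, the function $f$ is increasing, concave and 1-Lipschitz, with inverse $\ell$. On $(0,1)$, the function $\phi$ increases from $1$ to $\infty$.

## II. Preliminaries

### A. Multigroup SEIR Models

We use the model of [1, §IV], with $n$ groups of sizes $N_i$, a contact matrix $A\ge0$, and transmission, incubation and recovery rates $\beta_i,\gamma_i,\delta_i>0$. Put $K_{ij}=\beta_ia_{ij}N_j/\delta_j$. The susceptible, exposed, infectious and recovered fractions of group $i$ obey
$$\dot s_i=-s_i\sum_jK_{ij}\delta_jz_j,\quad \dot e_i=-\dot s_i-\gamma_ie_i,\quad \dot z_i=\gamma_ie_i-\delta_iz_i,\quad \dot r_i=\delta_iz_i .$$
A diagonal similarity shows that $R_0=\rho(K)$. Initially, a fraction $\sigma\in(0,1)$ of each group is exposed and the rest is susceptible.

Let $x=\mathbf 1-s$ be the fractions ever infected, and let $y=z+r$. Integrating the first equation gives the cumulative force of infection
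$$\Lambda(t):=\ell(x(t))=\ell(\sigma)\mathbf 1+Kr(t).\tag{1}$$
Since $e,z\to0$, both $x$ and $r$ increase to the same limit $x^\sigma\in[\sigma,1)^n$.

The model has *common rates* if $\gamma_i=\gamma$ and $\delta_i=\delta$ for all $i$. In that case
$$\dot y=\gamma(x-y),\qquad \dot r=\delta(y-r),\qquad r(t)=\mathbb E\,x(t-\tau).\tag{2}$$
Here $\tau$ is the sum of independent exponential variables with rates $\gamma$ and $\delta$, and $x=\Lambda=0$ at negative times.

### B. Cumulative and Peak Infections

**Definition 1 (Outcomes).** Let $x^0=\lim_{\sigma\to0}x^\sigma$, which exists by Lemma 1 below. The *worst-group cumulative infections* and the *worst-group peak* are
$$C(K)=\max_ix_i^0,\qquad \Pi(K)=\limsup_{\sigma\to0}\ \max_i\ \sup_t\big(e_i(t)+z_i(t)\big).$$
The *population-wide cumulative infections* are $\bar C(K)=\sum_iN_ix_i^0/\sum_iN_i$.

Note that $e+z=x-r$, so $\Pi\le C$.

### C. Reference Functions

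For $R>1$, let $\alpha(R)>0$ solve $(1+\alpha/\gamma)(1+\alpha/\delta)=R$. Define
$$Z(R)=\phi^{-1}(R),\qquad P(R)=\max_{r\ge0}\{f(Rr)-r\}=1-\frac{1+\log R}{R},$$
$$G(R)=\sup_{\lambda>0}\ \mathbb E\big[f(\lambda)-f(\lambda\mathrm e^{-\alpha(R)\tau})\big],$$
and set all three to zero for $R\le1$. By (1), $Z$ and $P$ are the final size and peak of a single group. The function $G$ is the peak of a group whose force of infection grows exponentially at rate $\alpha(R)$ for all time.

All three functions are continuous and non-decreasing. For $G$, this follows from $0\le-\partial_af(\lambda\mathrm e^{-a\tau})\le\tau/\mathrm e$. The same bound, together with dominated convergence at $\lambda=1$, gives $G(R)\sim(R-1)/\mathrm e$ as $R\downarrow1$. The function $P$ is strictly increasing on $[1,\infty)$, with $P(R)\sim(R-1)^2/2$. Hence
$$G(P^{-1}(p))\sim\sqrt{2p}/\mathrm e\quad\text{as }p\to0 .$$

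### D. Two Known Lemmas

The first lemma is a standard comparison argument for concave maps [8].

**Lemma 1 (Comparison).** *If $w\in[0,1)^n$ and $\ell(w)\le\ell(\sigma)\mathbf 1+Kw$, then $w\le x^\sigma$. Consequently, $x^\sigma$ decreases to a solution $x^0$ of $\ell(x^0)=Kx^0$ as $\sigma\downarrow0$, and $x^0\ge w$ whenever $\ell(w)\le Kw$.*

*Proof.* Suppose that $c=\max_iw_i/x_i^\sigma>1$, attained at $i$. Since $\phi$ is increasing,
$$\ell(w_i)\ge c\,\ell(x^\sigma_i)=c\,\ell(\sigma)+c(Kx^\sigma)_i>\ell(\sigma)+(Kw)_i,$$
which is a contradiction. ∎

The second lemma follows from the gap theorem of Dinur, Guruswami, Khot and Regev [9]. A *vertex cover* is a set of vertices that meets every edge.

**Lemma 2 (Hypergraph Vertex Cover).** *For every $\epsilon>0$ there is a $k$ for which it is NP-hard to distinguish the following cases for a $k$-uniform hypergraph $(V,E)$:*

1. *some vertex cover has at most $\epsilon|V|$ vertices;*
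2. *every set of at least $|V|/2$ vertices contains an edge.*

## III. Optimality of $R_0$

### A. Bounds on the Hardest-Hit Group

**Theorem 1 (Outcome Bounds).**

1. *In every model, $C\ge Z(R_0)$. If $R_0\le1$, then $C=\Pi=0$.*
2. *If $A$ is irreducible and the rates are common, then $P(R_0)\le\Pi\le G(R_0)$.*

We regard statement 1 as folklore, and we include its short proof.

*Proof.* Suppose that $R_0>1$, and take $v\ge0$ with $Kv=R_0v$ and $\max_iv_i=1$. Then $w=Z(R_0)v$ satisfies $\ell(w)\le R_0w=Kw$, so $C\ge Z(R_0)$ by Lemma 1. Conversely, if $x^0\ne0$, then $Kx^0=\ell(x^0)\ge cx^0$ for some $c>1$, which forces $R_0>1$. Statement 2 is proved in Appendix A. ∎

Call a function $\Psi$ on positive matrices *geometrically quasiconvex* if it is quasiconvex in the logarithms of the entries. Every target with a geometric program characterization in the entries of $K$ has this property. No such target bounds the outcomes from below more tightly than $R_0$ does.

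**Theorem 2 (Envelope Characterization).** *Fix $n$ and common rates. On positive $n\times n$ matrices, $Z(\rho(K))$ is the largest geometrically quasiconvex function that is at most $C(K)$. The same holds for $P(\rho(K))$ and $\Pi(K)$.*

*Proof.* Both functions are lower bounds by Theorem 1. They are geometrically quasiconvex because $\log\rho$ is convex in the logarithms of the entries [10].

Given $K>0$, let $D$ be the diagonal matrix of its Perron vector, so that $S=D^{-1}KD/R_0$ is row-stochastic. For $\eta\in(0,1)$, put
$$K'=R_0^{1/(1-\eta)}S,\qquad K''=D^{1/\eta}SD^{-1/\eta}.$$
Then $K_{ij}=(K'_{ij})^{1-\eta}(K''_{ij})^\eta$. Both outcomes vanish at $K''$, since $\rho(K'')=1$. Under $K'$, all groups follow the single-group trajectory.

Any geometrically quasiconvex $\Psi\le C$ therefore satisfies $\Psi(K)\le Z(R_0^{1/(1-\eta)})$. Now let $\eta\to0$. The argument for $\Pi$ is identical. ∎

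### B. Optimal Resource Allocation

**Corollary 1 (Guarantees for $R_0$).** *Let $\theta^*$ minimize $\rho(K(\theta))$ over a set of feasible allocations $\theta$, and let $p,q\in(0,1)$.*

1. *If some feasible allocation has $C\le q$, then $C(K(\theta^*)/\phi(q))=0$.*
2. *Suppose that $A$ is irreducible and that the rates $\gamma,\delta$ are common and independent of $\theta$. If some feasible allocation has $\Pi\le p$, then $\Pi(K(\theta^*))\le G(P^{-1}(p))$.*

*Proof.* The lower bounds in Theorem 1 give $\rho(K(\theta^*))\le\phi(q)$ and $\rho(K(\theta^*))\le P^{-1}(p)$, respectively. Now apply the upper bounds. ∎

The first guarantee looks wasteful, since it eliminates an epidemic that only had to be capped. Nevertheless, neither guarantee can be improved, even in the following special case of [1, Assumption 3].

**Definition 2 (County Model).** A *county model* with range $L>1$ is an SEIR model with rational data, common rates, and an irreducible contact matrix of the form $A=QQ^{\mathsf T}$ with $Q\ge0$. Each group $i$ has a baseline rate $\bar\beta_i$ and belongs to a county $v(i)\in V$. An allocation $u\in[1,L]^V$ sets $\beta_i=\bar\beta_i/u_{v(i)}$, at a cost of
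$$c(u)=\sum_{v\in V}\frac{u_v-1}{L-1}.$$

The form of $A$ and the vaccine cost are those of [1, §IV], where $L=10$. In a county model, $R_0$ is convex in $u$, and the budget constraint defines a polytope. The ellipsoid method [11] therefore minimizes $R_0$ to any fixed relative accuracy in polynomial time, which attains Corollary 1 with arbitrarily small loss.

Our main result is the matching lower bound.

**Theorem 3 (Optimality of $R_0$).** *Fix rational $L>1$ and $\gamma,\delta>0$, and any $M\ge1$. Consider algorithms that receive a county model and a budget $c_{\max}$, and return an allocation $u$ with $c(u)\le Mc_{\max}$. Unless P = NP, no polynomial-time algorithm has any one of the following guarantees, for any fixed constants in the stated ranges:*

1. *$C(K(u)/\Gamma)\le q$ whenever some allocation within budget has $C\le q$, where $1\le\Gamma<\phi(q)\le L$;*
2. *$\Pi(K(u))\le p'$ whenever some allocation within budget has $\Pi\le p$, where $0<p\le P(L)$ and $p'<G(P^{-1}(p))$;*
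3. *$\bar C(K(u)/\Gamma)\le1-q$ whenever some allocation within budget has $\bar C\le q$, where $0<q<1/2$ and $1\le\Gamma<L$.*

For $L=10$, statements 1 and 2 cover all $q\le0.9999$ and $p\le0.66$. Statement 3 explains our focus on the hardest-hit group. The factor $\Gamma=L$ amounts to fully vaccinating every county for free, and for population-wide counts no smaller factor suffices.

The proof rests on a construction given in Appendix B. Each edge of a hypergraph becomes a path of groups that relays infection through the counties of that edge. Saturation limits the signal entering each county, so one fully vaccinated county blocks the path. Partial vaccination of all its counties does not.

**Lemma 3 (Encoding a Hypergraph).** *Fix $k$, rational $\gamma,\delta>0$, and rationals $1<g<R<L$ and $0<\epsilon<1$. From a $k$-uniform hypergraph $(V,E)$ with $E\neq\emptyset$, one can construct in polynomial time a county model on $V$ with the following properties.*

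1. *If $u$ equals $L$ on a vertex cover and $1$ elsewhere, then $C\le Z(R)+\epsilon$, $\Pi\le P(R)+\epsilon$ and $\bar C\le\epsilon$.*
2. *If $u\in[1,L^2]^V$ and $u\le g$ on all vertices of some edge, then $C\ge\bar C\ge1-\epsilon$ and $\Pi\ge G(R/g)-\epsilon$.*

*Proof of Theorem 3.* In statement 2, set $\Gamma=1$. Choose rationals with $\Gamma<g<R<L$. For statement 1, also require $R<\phi(q)$. For statement 2, also require $R<P^{-1}(p)$ and $G(R/g)>p'$, which is possible by continuity.

For small enough $\epsilon$, the bounds in part 1 of Lemma 3 meet the promised cap, and the bounds in part 2 violate the guarantee. Take such an $\epsilon$ with
$$M\epsilon(L-1)\le\tfrac12(g/\Gamma-1),\tag{3}$$
and take $k$ from Lemma 2.

Given a hypergraph, construct the model of Lemma 3 and run the algorithm with $c_{\max}=\epsilon|V|$. Accept if it returns, within its time bound, an allocation $u$ for which $I=\{v:\Gamma u_v\le g\}$ has at least $|V|/2$ vertices and contains no edge. In case 2 of Lemma 2, we never accept.

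In case 1, vaccinating the cover is within budget, so the guarantee applies. Each county outside $I$ costs more than $(g/\Gamma-1)/(L-1)$, so (3) gives $|I|\ge|V|/2$. Since $K(u)/\Gamma=K(\Gamma u)$ and $\Gamma u\in[1,L^2]^V$, part 2 of Lemma 3 shows that $I$ contains no edge. Thus we accept, and the algorithm distinguishes the two cases. ∎

**Remark 1 (Uniform Baseline Rates).** The construction uses widely varying baseline rates $\bar\beta_i$. They can be made equal in two ways, both given in Appendix B. If $A$ may be non-symmetric, all three statements of Theorem 3 persist. If we keep $A=QQ^{\mathsf T}$ and vary the group sizes instead, statements 1 and 2 persist.

## IV. Example: Targeting the Abscissa

With common, fixed rates and $R_0>1$, the abscissa equals $\alpha(R_0)$, so the two targets agree. Antidotes change recovery rates and break this agreement. Statement 1 of Corollary 1 is unaffected, but the guarantee for the abscissa deteriorates.

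Let $\gamma$ be common and fixed, and let every feasible allocation have $\delta_i\in[\underline\delta,\bar\delta]$, with $\underline\delta<\bar\delta$. Given $q\in(0,1)$, define $a>0$ and $\Phi>\phi(q)$ by
$$(1+a/\gamma)(1+a/\bar\delta)=\phi(q),\qquad \Phi=(1+a/\gamma)(1+a/\underline\delta).$$

**Theorem 4 (Guarantee for the Abscissa).** *If some feasible allocation has $C\le q$, then every abscissa minimizer has $C(K/\Phi)=0$. For each $1\le\Gamma<\Phi$, there is a two-group problem with monomial resource dependence in which some allocation has $C\le q$, but the unique abscissa minimizer has $C(K/\Gamma)>q$.*

*Proof.* For $\omega\ge0$, let $D_\omega$ be diagonal with entries $(1+\omega/\gamma)^{-1}(1+\omega/\delta_j)^{-1}$. Apply the threshold property of $R_0$ [1, Lemma 3] to the Jacobian shifted by $-\omega I$. It shows that the abscissa is less than $\omega$ if and only if $\rho(KD_\omega)<1$.

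An allocation with $C\le q$ has $R_0\le\phi(q)$, so $\rho(KD_\omega)<1$ for all $\omega>a$. The same then holds for an abscissa minimizer, which therefore has $R_0\le\Phi$. Theorem 1 gives the first claim.

For the example, take $N_1=N_2=1$, $a_{11}=a_{21}=1$ and $a_{12}=a_{22}=0$. Choose $R\in(\Gamma,\Phi)$ and $T>0$. Let $\beta_1$, $\beta_2$ and the common rate $\delta$ be the monomials in $\theta\in[1,2]$ for which
$$(\delta,K_{11},K_{21})=\begin{cases}(\bar\delta,\phi(q),\phi(q))&\text{at }\theta=1,\\(\underline\delta,R,T)&\text{at }\theta=2.\end{cases}$$
At $\theta=1$ we have $C=q$. At $\theta=2$ the abscissa is some $a'\in(0,a)$.

The function $\log\rho(KD_{a'})=\log K_{11}-\log(1+a'/\gamma)-\log(1+a'/\delta)$ is concave in $\log\theta$. It is positive at $\theta=1$ and zero at $\theta=2$, so it is positive on $[1,2)$. Hence $\theta=2$ is the unique abscissa minimizer. There, $C(K/\Gamma)\ge f(TZ(R/\Gamma)/\Gamma)$, which exceeds $q$ for large $T$. ∎

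For the rates of the mid-$R_0$ model in [1], namely $\gamma=0.2$ and $\delta_i\in[0.1,0.2]$, the cap $q=1/2$ gives $\phi(q)\approx1.39$ and $\Phi\approx1.60$.

## V. Conclusion

We have determined the best polynomial-time guarantees, unless P = NP, for cumulative and peak infections in the hardest-hit group of a county model, over the range of caps in Theorem 3. Minimizing $R_0$ attains both.

These are worst-case results for a vanishing seed, and the hard instances are highly heterogeneous. They do not rule out better targets for a particular contact network. Our reduction also needs several groups to share one vaccine level. We have not determined the best guarantees when every group has its own level, as in the California example of [1], or the best peak guarantee when recovery rates vary.

## Appendix A: Proof of the Peak Bounds

We prove statement 2 of Theorem 1. By statement 1, we may assume $R_0>1$. Put $\alpha_0=\alpha(R_0)$.

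*The initial phase.* At any fixed time $t_0$, the vector $(e,z,r)/\sigma$ converges as $\sigma\to0$ to a solution of the linearized model. The Jacobian of the $(e,z)$ subsystem is irreducible and Metzler. It has the positive eigenvector $((\alpha_0+\delta)v,\gamma v)$ with eigenvalue $\alpha_0$, where $v$ is the Perron vector of $K$.

By the Perron–Frobenius theorem, each linearized $e_i$ and $z_i$ is asymptotic to a positive multiple of $\mathrm e^{\alpha_0t}$. Recall that $\dot y=\gamma e$ and $\dot r=\delta z$. Letting first $\sigma\to0$ and then $t_0\to\infty$, we obtain at time $t_0$
$$\dot y_i/y_i\to\alpha_0,\qquad \dot r_i/r_i\to\alpha_0,\qquad x_i\to0,\qquad \ell(\sigma)/r_i\to0.\tag{4}$$

*The lower bound.* For $t>0$, define
$$c_1=\min_i\frac{x_i}{y_i},\qquad c_2=\min_i\frac{y_i}{r_i},\qquad \bar x=\max_ix_i,\qquad \mu=\min_i(Kr)_i .$$
We claim that
$$W=\log\big(c_1c_2\,\phi(\bar x)\big)-\ell(\sigma)/\mu$$
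is non-decreasing. Each of the four extrema is locally Lipschitz. Almost everywhere, its derivative equals that of any term attaining it.

Let $\omega=\delta(c_2-1)\ge0$. By (2), $\dot r\ge\omega r$. Hence $\dot\mu\ge\omega\mu$, and (1) gives
$$\dot\Lambda_i/\Lambda_i\ge\omega':=\frac{\omega\mu}{\mu+\ell(\sigma)}\quad\text{for all }i.$$
Next, $\dot x_i/x_i=\chi(x_i)\dot\Lambda_i/\Lambda_i$, where $\chi(x_i)=(1-x_i)\phi(x_i)=\Lambda_i/(\mathrm e^{\Lambda_i}-1)$. The function $\chi$ is decreasing, with values in $(0,1)$. Using (2) again, we find almost everywhere that
$$\begin{aligned}
\tfrac{d}{dt}\log c_1&\ge\chi(\bar x)\,\omega'-\gamma(c_1-1),\\
\tfrac{d}{dt}\log c_2&\ge\gamma(c_1-1)-\omega,\\
\tfrac{d}{dt}\log\phi(\bar x)&\ge(1-\chi(\bar x))\,\omega',\\
-\tfrac{d}{dt}\big(\ell(\sigma)/\mu\big)&\ge\omega\,\ell(\sigma)/\mu\ge\omega-\omega'.
\end{aligned}$$
The right-hand sides sum to zero, which proves the claim.

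Since $\phi(x)<1/(1-x)$, we have $Z(R_0)>1-1/R_0$. By statement 1, for small $\sigma$ there is therefore a time after $t_0$ at which $\bar x=1-1/R_0$. At that time, a group $i$ with $x_i=\bar x$ satisfies $x_i/r_i\ge c_1c_2\ge\mathrm e^{W(t_0)}/\phi(\bar x)$. Thus
$$x_i-r_i\ge1-1/R_0-\mathrm e^{-W(t_0)}\log R_0 .$$
By (2) and (4), $\mathrm e^{W(t_0)}\to(1+\alpha_0/\gamma)(1+\alpha_0/\delta)=R_0$. Hence $\Pi\ge P(R_0)$.

*The upper bound.* Fix $R>R_0$ and put $a=\alpha(R)$. Let $\xi=\dot y-ay$ and $\zeta=\dot r-ar$. By (4), we can fix $t_0$ so that $\xi(t_0),\zeta(t_0)\le0$ for all small $\sigma$.

We have $\dot x_i=s_i(K\dot r)_i$ and $s_i(Kr)_i\le(1-x_i)\ell(x_i)\le x_i$. Therefore $\dot x_i-ax_i\le s_i(K\zeta)_i$, and (2) gives
$$\dot\xi\le\gamma\big(\operatorname{diag}(s)K\zeta-\xi\big),\qquad\dot\zeta=\delta(\xi-\zeta).$$
The coefficient matrix is Metzler, so $\xi$ and $\zeta$ remain non-positive. In particular, $\dot\Lambda\le a\Lambda$ after $t_0$.

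Since $\Lambda$ is non-negative and non-decreasing, it follows that
$$\Lambda_i(t-\tau)\ge\Lambda_i(t)\mathrm e^{-a\tau}-\Lambda_i(t_0)\quad\text{for all }t,\tau\ge0 .$$
Indeed, the right-hand side is non-positive when $t-\tau<t_0$. By (2) and the Lipschitz property of $f$, we get $x_i(t)-r_i(t)\le G(R)+\Lambda_i(t_0)$. Now let $\sigma\to0$ and then $R\downarrow R_0$. ∎

## Appendix B: Proof of Lemma 3

*Constants.* Put $R_1=R/g$. By continuity of $G$, choose $R_2\in(1,R_1)$ and $\lambda>0$ such that, with $a=\alpha(R_2)$,
$$\mathbb E\big[f(\lambda)-f(\lambda\mathrm e^{-a\tau})\big]\ge G(R_1)-\epsilon/2.\tag{5}$$
Choose $\bar r\in(0,1/2]$ with $f(R_1r)\ge R_2r$ on $[0,\bar r]$. Then $\bar r<Z(R_1)$. Choose an integer $T$ with
$$T\bar r/L^2\ge\max\{\lambda,\log(2/\epsilon)\}.\tag{6}$$
Finally, choose a rational $\Delta_*>0$ small enough that $\Delta_*(1+T/(R_2-1))\le\epsilon/2$ and that, for $x\ge0$,
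$$x\le f(Rx)+\Delta_*\ \implies\ x\le Z(R)+\epsilon.\tag{7}$$
This is possible because $x-f(Rx)$ is positive and increasing for $x>Z(R)$. None of these constants depends on the hypergraph.

Put $\Delta=\min\{\Delta_*,\epsilon/(8T^2|E|)\}$. Choose $m_k,\dots,m_1$, in that order, as the least positive integers satisfying
$$(R/L)^{m_j}R^{m_{j+1}+\dots+m_k}\le\Delta.\tag{8}$$
Then $m=\sum_jm_j=O(1+\log|E|)$. Put $b=\Delta/(2R)^m$.

*The network.* We first specify $B=K(\mathbf 1)$. A link $j\to i$ of weight $w$ contributes $w$ to $B_{ij}$. For each edge $\{v_1,\dots,v_k\}$, create a path of groups $0,\dots,m+1$ as follows.

- Group $0$ lies in county $v_1$ and has $B_{00}=R$.
- Groups $1,\dots,m$ form consecutive blocks of lengths $m_1,\dots,m_k$, with block $j$ in county $v_j$. Each receives a link of weight $R$ from its predecessor.
- Group $m+1$, the *sentinel*, lies in county $v_k$. It receives a link of weight $T$ from group $m$.

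Add one *bulk* group, in any county, with a link of weight $T$ from every sentinel.

Let $\Omega$ be the total weight of the links, and put $\eta=b/(6\Omega)$. For each link $j\to i$ of weight $w$, add $w\eta$ to $B_{ii}$ and to $B_{jj}$, and add $w\eta^2$ to $B_{ji}$. The added entries sum to at most $b/2$, and $B$ is irreducible.

*Realization as a county model.* Let $d(i)$ be the position of group $i$ on its path, with $d=m+2$ for the bulk. Let $D=\operatorname{diag}(\eta^{2d(i)})$. On the coordinates $(j,i)$, a link and its added entries contribute
$$w\,\eta^{2d(j)+1}\begin{bmatrix}1\\ \eta\end{bmatrix}\begin{bmatrix}1&\eta\end{bmatrix}$$
to $DB$. The remaining contributions are diagonal and non-negative. Thus $DB$ is the product of a non-negative matrix with its transpose.

Choose sizes $N_i$ so that the bulk holds a fraction at least $1-\epsilon/2$ of the population, and set
$$A=\operatorname{diag}(N)^{-1}DB\operatorname{diag}(N)^{-1},\qquad\bar\beta_i=\delta N_i/D_{ii}.$$
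This is a county model with $K(\mathbf 1)=B$, and it is computable in polynomial time. For the non-symmetric variant in Remark 1, take $\bar\beta_i=\delta$ and $A=B\operatorname{diag}(N)^{-1}$. For the symmetric variant, take $N_i=D_{ii}$ in the display above.

*The path equations.* Let $u\ge\mathbf 1$ and $\ell(\sigma)\le b/2$. On each path, with the convention $r_{-1}=r_0$, equation (1) reads
$$x_i(t)=f\big(\kappa_ir_{i-1}(t)+b_i(t)\big),\qquad0\le b_i(t)\le b.\tag{9}$$
Here $\kappa_i=R/u_{v(i)}\le R$ for $i\le m$, and $\kappa_{m+1}=T/u_{v_k}$. The next lemma shows that a wave traveling along the path stays between two single-group waves.

**Lemma 4 (A Relay Lemma).** *For $0\le i\le m$ and all $t\ge0$, we have $x_i\le f(Rr_i)+\Delta$. If $\kappa_0,\dots,\kappa_m\ge R_1$, then also $x_i\ge f(R_1r_i)-\Delta$.*

*Proof.* Let $\Delta_0=0$ and $\Delta_{i+1}=R(\Delta_i+b)$, so that $\Delta_i+b\le(2R)^ib\le\Delta$ for $i\le m$. By (9), it suffices to prove, respectively,
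$$\kappa_ir_{i-1}\le Rr_i+\Delta_i\qquad\text{and}\qquad\kappa_ir_{i-1}\ge R_1r_i-\Delta_i .$$
Both hold for $i=0$. For the inductive step, note that $f(cr)/c$ is non-increasing in $c>0$. Thus the first inequality at $i<m$ gives
$$\kappa_{i+1}x_i\le\kappa_{i+1}f(Rr_i)+\Delta_{i+1}\le Rf(\kappa_{i+1}r_i)+\Delta_{i+1}\le Rx_{i+1}+\Delta_{i+1}.$$
Similarly, the second gives
$$\kappa_{i+1}x_i\ge R_1f(\kappa_{i+1}r_i)-R\Delta_i\ge R_1(x_{i+1}-b)-R\Delta_i\ge R_1x_{i+1}-\Delta_{i+1}.$$
The resulting linear inequalities between $x_i$ and $x_{i+1}$ also hold at negative times. Evaluating them at $t-\tau$ and taking expectations completes the step, by (2). ∎

*Proof of part 1.* By Lemma 4, groups $0,\dots,m$ of every path satisfy $x_i-r_i\le P(R)+\Delta$. Their final values are at most $Z(R)+\epsilon$ by (7).

By (9), the final values also satisfy $x^\sigma_i\le\kappa_ix^\sigma_{i-1}+b$. Each path has a block $j$ in which $\kappa_i=R/L$, and the group preceding this block has final value at most $1$. Iterating from that group and using (8), we obtain
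$$x^\sigma_m\le\Delta+b(1+R+\dots+R^{m-1})\le2\Delta .$$
Each sentinel therefore has final value at most $3T\Delta\le\epsilon/2$. The bulk has final value at most $3T^2|E|\Delta+b\le\epsilon/2$. These values also bound the peaks of those groups, and they give $\bar C\le\epsilon$.

*Proof of part 2.* Consider the path of an edge on which $u\le g$. It has $\kappa_0,\dots,\kappa_m\ge R_1$. The vector equal to $Z(R_1)$ on its groups $0,\dots,m$, and zero elsewhere, satisfies $\ell(w)\le Kw$. Lemma 1 gives $x_m^\sigma\ge Z(R_1)>\bar r$.

By (6), the sentinel has final value at least $f(T\bar r/L^2)\ge1-\epsilon/2\ge\bar r$. The same estimate then applies to the bulk. Hence $\bar C\ge(1-\epsilon/2)^2\ge1-\epsilon$.

It remains to bound the sentinel's peak. By (6), there is a time $t^*$ with $\kappa_{m+1}r_m(t^*)=\lambda$, and $r_m\le\bar r$ on $[0,t^*]$. On this interval, Lemma 4 gives $x_m\ge R_2r_m-\Delta$.

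Let $\zeta=\dot r_m-ar_m$ and $c=a+\gamma+\delta$, and note that $ac=\gamma\delta(R_2-1)$. By (2),
$$\dot\zeta+c\zeta=\gamma\delta(x_m-R_2r_m)\ge-\gamma\delta\Delta,\qquad\zeta(0)=0 .$$
Thus $\zeta\ge-a\Delta'$, where $\Delta'=\Delta/(R_2-1)$. Equivalently, $(r_m-\Delta')\mathrm e^{-at}$ is non-decreasing on $[0,t^*]$. Hence
$$r_m(t^*-\tau)\le r_m(t^*)\mathrm e^{-a\tau}+\Delta'\quad\text{for }0\le\tau\le t^*.$$

By (9), the sentinel satisfies $x_{m+1}(t^*)\ge f(\lambda)$ and, for all $\tau\ge0$,
$$x_{m+1}(t^*-\tau)\le f(\lambda\mathrm e^{-a\tau})+T\Delta'+b\le f(\lambda\mathrm e^{-a\tau})+\epsilon/2 .$$
By (2) and (5), we conclude that $x_{m+1}(t^*)-r_{m+1}(t^*)\ge G(R_1)-\epsilon$. This holds for all small $\sigma$, so $\Pi\ge G(R/g)-\epsilon$. ∎
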